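# Federated Gaussian Process: The Löwner Ellipsoid and the Exact Price of Automatic Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Gaussian process regression (FGPR) learns one prior for all devices and lets each device condition it on local data. This has been observed to personalize automatically, but it was not known which prior heterogeneous devices learn or how well it serves them. We answer both questions for the RBF kernel with a full matrix of length parameters. The learned matrix converges to the smallest ellipsoid containing the spectral ellipsoids of all devices, whatever their weights, variances and input distributions. Every device then attains its own Bayes risk with leading constant one. The relative excess is the logarithm of a determinant ratio divided by $\log\log N$. Any other fixed matrix is either worse for all devices or loses an unbounded factor on one of them. We apply these results to multi-fidelity modeling and to transfer to new devices.

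## 1 Introduction

In federated learning, devices fit a model together while their data stay local (McMahan et al., 2017). When the devices differ, one shared predictor may suit none of them, so most methods add a personalization step. Yue and Al Kontar (2021) proposed a different route for Gaussian processes (GPs). Their method, FGPR, shares only the parameters of a prior, and each device predicts with its own posterior. They call the effect *automatic personalization* and support it with experiments on heterogeneous devices, multi-fidelity data and unseen devices.

Their theory, like the centralized theory of Chen et al. (2022), concerns variance parameters and gradient norms. It leaves the length parameter open and gives no guarantee on prediction. Qaqish, Banerjee and Li (2026) recently settled maximum likelihood estimation of the length parameter for one correctly specified isotropic RBF process. With heterogeneous devices, however, there is no true parameter to recover.

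The main difficulty is that the shared prior is wrong for the devices that use it. RBF processes with different lengths have mutually singular laws, so the classical theory of prediction under a wrong covariance (Stein, 1988) does not apply. We will also see that the likelihood drives the prior to the boundary of the region where prediction works. Any fixed step across that boundary makes some device's relative error diverge.

In this paper we identify the limit of the learned prior and prove that it personalizes, with the exact first two terms of each device's error.

### 1.1 Summary of Contributions & Findings

- **Convergence.** Stationary points of the FGPR objective converge, in the length parameters, to the Löwner ellipsoid of the devices (Theorem 1). We exclude only points that have both maximal signal variance and a large loss. Federated averaging with full local batches avoids them (Theorem 4).
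- **Automatic personalization.** The error of device $k$, divided by the Bayes risk under its true prior, is
$$1+\frac{\log(\det A_L/\det A_k)+o_P(1)}{\log\log N},$$
where $A_k$ is its own matrix and $A_L$ is the Löwner matrix (Theorem 2).
- **Optimality.** Among fixed matrices that serve all devices, $A_L$ is best for every device at once. Averaging the devices' own matrices loses an unbounded factor (Theorem 3).
- **Multi-fidelity modeling and transfer.** Sharing parameters is asymptotically as accurate as centralized co-kriging. A prior trained on $K$ random devices serves a new one with probability at least $1-d(d+1)/(2K+2)$.

Sec. 2 describes the setting and Sec. 3 states the theorems. Secs. 4 and 5 give the applications, Sec. 6 reviews related work, and Sec. 7 concludes. The theorems are proved in the Appendix.

## 2 The FGPR Objective

### 2.1 Background

For a positive definite $d\times d$ matrix $A$, the RBF kernel is
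$$\mathrm k_A(x,x')=\exp\{-\tfrac12(x-x')^\top A(x-x')\}.$$
A diagonal $A$ has entries $\ell_i^{-2}$, where the $\ell_i$ are the usual lengths. The spectral measure of $\mathrm k_A$ is $\gamma_A=\mathcal N(0,A)$. The model with parameter $\theta=(a,\sigma^2,A)$ has prior $\mathcal{GP}(0,a\mathrm k_A)$ and Gaussian noise of variance $\sigma^2$.

Device $k\in[K]$ holds $N_k$ inputs $X_k$ and outputs $y_k$. With $\mathbf K_k=\mathrm k_A(X_k,X_k)$, its loss and its posterior mean are
$$L_k(\theta)=\tfrac12y_k^\top(a\mathbf K_k+\sigma^2I)^{-1}y_k+\tfrac12\log\det(a\mathbf K_k+\sigma^2I),$$
$$\hat f_k^\theta(x)=a\,\mathrm k_A(x,X_k)(a\mathbf K_k+\sigma^2I)^{-1}y_k .$$

### 2.2 The FGPR Framework

FGPR minimizes $L=\sum_kp_kL_k$, with weights summing to one, over
$$\Theta=[a_-,a_+]\times[\sigma_-^2,\sigma_+^2]\times\{A:\lambda_-I\preceq A\preceq\lambda_+I\}.$$
All endpoints are positive. Let $N=\sum_kN_k$. Since $L$ is not convex, we do not assume that a global minimizer is found. Call $\hat\theta=(\hat a,\hat\sigma^2,\hat A)\in\Theta$ **admissible** if

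1. it is stationary: $\langle\nabla L(\hat\theta),\theta-\hat\theta\rangle\ge0$ for all $\theta\in\Theta$; and
2. either $\hat a<a_+$ or $L(\hat\theta)\le\min_\Theta L+(\log N)^{d+1}$.

All global minimizers and all interior critical points are admissible.

### 2.3 Which Single Global GP Model Works?

Attach to $A$ the spectral ellipsoid $\{\omega:\omega^\top A^{-1}\omega\le1\}$. Then $A\succeq A'$ says that the ellipsoid of $A$ contains that of $A'$. The **Löwner matrix** of a finite family $\{A_{kr}\}$ is
$$A_L=\arg\min\{\det A:\ A\succeq A_{kr}\text{ for all }k,r\}.$$
It describes the enclosing ellipsoid of least volume (John, 1948). It is unique because the problem is strictly convex in $A^{-1}$.

Here is the intuition. From $N$ noisy observations one can read the Taylor coefficients of an RBF sample path up to degree $m\approx\log N/\log\log N$. If a device's ellipsoid sticks out of the shared one, some of these coefficients are exponentially larger in $m$ than the prior expects. The data-fit term therefore acts as a hard constraint. The log-determinant term varies like $m^{d+1}\log\det A$, so it shrinks the volume as far as the constraints allow.

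For example, take $A_1=\mathrm{diag}(9,1)$ and $A_2=\mathrm{diag}(1,9)$. Then $A_L=9I$ for all positive weights. This is neither device's matrix, and it is not an average of them.

## 3 Theoretical Results

### 3.1 Assumptions

We fix $d$ and $K$ and let $N\to\infty$.

**Assumption 1.** Device $k$ observes $f_k$ with independent $\mathcal N(0,\sigma_k^2)$ noise. Here $f_k=\sum_rf_{kr}$ is a finite sum of independent components $f_{kr}\sim\mathcal{GP}(0,a_{kr}\mathrm k_{A_{kr}})$. Each $(a_{kr},\sigma_k^2,A_{kr})$ lies in $\Theta$, and $A_L\prec\lambda_+I$.

**Assumption 2.** The inputs are deterministic points of $[-1,1]^d$. For some $\epsilon_0>0$, the empirical distribution of $X_k$ is within Wasserstein-1 distance $N_k^{-\epsilon_0}$ of a distribution $\mu_k$ whose density on the cube is bounded above and away from zero.

**Assumption 3.** For each $k$, $\log N_k/\log N\to1$ and $p_k$ is bounded away from zero.

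**Remark 1.** Different devices may be dependent in any way. The basic case has one component per device, and Sec. 4 uses two. By John's theorem, $A_L\prec\lambda_+I$ holds if all $A_{kr}\prec(\lambda_+/d)I$. Assumption 2 holds for grids, and almost surely for i.i.d. inputs from $\mu_k$. Assumption 3 covers the usual weights $p_k=N_k/N$ when the sample sizes are comparable.

We measure the error of device $k$ by
$$\mathrm{Err}_k(\theta)=\|\hat f_k^\theta-f_k\|^2_{L^2(\mu_k)}.$$
The benchmark $R_{kr}$ is the Bayes risk for this loss of an oracle that sees $y_k$, the true parameters, and all components of $f_k$ other than $f_{kr}$. With one component, it is the risk of the posterior mean under the device's true prior.

### 3.2 The Learned Prior

**Theorem 1 (Löwner limit).** Under Assumptions 1–3,
$$\sup_{\hat\theta\ \mathrm{admissible}}\|\hat A-A_L\|\to0\quad\text{in probability.}$$

**Theorem 2 (automatic personalization).** Under Assumptions 1–3, for every $k$ and $r$, uniformly over admissible $\hat\theta$,
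$$\frac{\mathrm{Err}_k(\hat\theta)}{R_{kr}}=1+\frac{\log(\det A_L/\det A_{kr})+o_P(1)}{\log\log N}.$$
Moreover, $R_{kr}\sim\dfrac{\sigma_k^2}{d!\,N_k}\Big(\dfrac{\log N}{\log\log N}\Big)^d$.

**Remark 2.** The guarantee holds for each device separately, without local fine-tuning. Differences in signal variance, noise variance and input distribution cost nothing in either term. In the homogeneous case, $A_L$ is the true matrix and the second term vanishes.

### 3.3 Fixed Priors

**Theorem 3 (dichotomy).** Let Assumptions 1–3 hold and fix a device $k$.

(1) Uniformly over $\theta\in\Theta$ such that $A\succeq A_{kr}$ for all $r$,
$$\frac{\mathrm{Err}_k(\theta)}{R_{kr}}=1+\frac{\log(\det A/\det A_{kr})+o_P(1)}{\log\log N}.$$

(2) If $\theta\in\Theta$ is fixed and $\rho=\max_r\lambda_{\max}(A^{-1}A_{kr})>1$, then
$$\frac{\mathrm{Err}_k(\theta)}{R_{kr}}=\exp\Big\{\big(\log(2\rho-1)+o_P(1)\big)\frac{\log N}{\log\log N}\Big\}.$$

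**Remark 3.** A fixed prior therefore serves all devices exactly when its ellipsoid contains all of theirs. Among such priors, every device prefers the one of least volume, and this is the one that FGPR selects. By contrast, $\sum_kp_kA_k$ dominates every $A_k$ only if all the $A_k$ are equal. Averaging even the true local matrices thus loses more than any power of $\log N$ on some device.

**Remark 4.** Conditioning on local data does not by itself explain Theorem 2. Take a kernel with Gram eigenvalues $\lambda_j\asymp nj^{-s}$, $s>1$, the decay typical of Matérn kernels. Let two devices have the same inputs, unit noise and signal variances $a_1\ne a_2$. The in-sample risk of a fixed linear smoother is affine in the signal variance $a$, and it is at least the Bayes risk $\varphi(a)=\sum_ja\lambda_j/(1+a\lambda_j)$. Since $-\varphi''\asymp\varphi\asymp n^{1/s}$, one device loses a factor bounded away from one under every fixed shared prior.

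### 3.4 Federated Averaging

Consider the following form of FGPR. Start from $A=\lambda_+I$, any $a$, and the $\sigma^2$ that minimizes $L$ for these values. In round $c=0,1,\dots$, every device takes $E$ gradient steps on $L_k$ with step size $\eta_c=\eta_0/(c+1)$. The server averages the results with weights $p_k$ and projects onto $\Theta$.

**Theorem 4.** Let Assumptions 1–3 hold. With probability tending to one, for every $E$ and every sufficiently small $\eta_0$ (depending on $E$ and the data), all limit points of these iterates are admissible.

## 4 Application I: Multi-fidelity Modeling

In the autoregressive model of Kennedy and O'Hagan (2000), one device observes a low-fidelity function $f_l$ and another observes $f_h=\varrho f_l+\Delta$. Let $f_l$ and $\Delta$ be RBF processes with matrices $A_l$ and $A_\Delta$, and let the two processes and the two noise vectors be independent. Let $R^{\rm co}$ be the risk for $f_h$ of centralized co-kriging with the true parameters.

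**Corollary 1.** Let $\rho_1,\dots,\rho_d$ be the eigenvalues of $A_\Delta^{-1}A_l$. Under Assumptions 1–3, uniformly over admissible $\hat\theta$,
$$\frac{\mathrm{Err}_h(\hat\theta)}{R^{\rm co}}\le1+\frac{\sum_i\log\max(1,\rho_i)+o_P(1)}{\log\log N}.$$

*Proof.* Revealing $f_l$ can only lower the Bayes risk, so $R^{\rm co}\ge R_{h\Delta}$. Choose coordinates in which $A_\Delta=I$ and $A_l=\mathrm{diag}(\rho_i)$. By uniqueness and symmetry under sign changes, $A_L=\mathrm{diag}(\max(1,\rho_i))$. Now apply Theorem 2. ∎

Keeping the data local therefore costs nothing to first order, even if co-kriging is given unlimited low-fidelity data.

## 5 Application II: Transfer to New Devices

Suppose that devices $1,\dots,K+1$ have one component each. Let their matrices be i.i.d. with an arbitrary density on $\{\lambda_-I\preceq A\prec(\lambda_+/d)I\}$. We train on the first $K$ devices, and the last one uses $\hat\theta$ unchanged.

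**Corollary 2.** Let Assumptions 1–3 hold conditionally on the matrices. With probability at least $1-\frac{d(d+1)}{2(K+1)}$ over the matrices, the conclusion of Theorem 2 holds for device $K+1$, where $A_L$ is the Löwner matrix of the first $K$ devices.

*Proof.* We use the sampling argument of Calafiore and Campi (2005). The Löwner problem for all $K+1$ matrices is convex in the $d(d+1)/2$ free entries of $A^{-1}$. By Helly's theorem, at most $d(d+1)/2$ constraints change its solution when removed individually. By exchangeability, $A_{K+1}\preceq A_L$ with the stated probability. The boundary of this convex set is null, so we may assume $A_{K+1}\prec A_L$. Theorem 1 gives $\hat A\succeq A_{K+1}$ with probability tending to one, and Theorem 3(1) applies. ∎

## 6 Related Work

The objective and the question of automatic personalization come from Yue and Al Kontar (2021). Achituve et al. (2021) share a kernel across clients for classification. Rothfuss et al. (2021) give PAC-Bayesian bounds, averaged over tasks, for meta-learned priors. These works do not compare each client with its own Bayes risk.

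The closest result on estimation is due to Qaqish, Banerjee and Li (2026). They prove asymptotic normality and minimax rates for the global maximum likelihood estimator in the correctly specified isotropic model. The idea of reading off Taylor coefficients up to degree $\log n/\log\log n$ appears in their work, and we use it too. Pramanick and Karvonen (2026) give lower bounds on the estimated length for one noiseless deterministic function of one variable. Theorem 1 has no rate, but it covers heterogeneous data, full matrices and non-global stationary points.

For prediction, Stein (1988) and Kirchner and Bolin (2022) give conditions under which a fixed wrong covariance is harmless for noiseless kriging. Van der Vaart and van Zanten (2011) give rates for RBF priors, and Steinwart and Fischer (2021) bound the related covering numbers. We are not aware of an earlier two-term formula like Lemma 4 for anisotropic kernels.

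Our proofs use the RKHS basis of Steinwart, Hush and Scovel (2006), Mehler's formula, and the ridge leverage function of Avron et al. (2017). The comparison of extremal monic polynomials across degrees is inspired by Zaharjuta (1975).

## 7 Conclusion

For the RBF kernel, the FGPR objective selects the Löwner ellipsoid of its devices. This prior gives each device its own Bayes risk to first order, and the volume of the ellipsoid sets the second-order price.

The results have limits. The expansion is in $1/\log\log N$, so it identifies the asymptotically best prior without predicting errors accurately at practical sample sizes. It also does not explain the small-sample gains of federation over local training. Theorem 4 uses full local batches and gives no bound on the number of rounds. Small mini-batches, a growing number of devices, and non-Gaussian device functions remain open.

## Appendix

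## A Important Lemmas

### A.1 Detailed Notations

Fix one device and drop the index $k$. Write $n=N_k$, and let $\varepsilon$ be the noise vector, with variance $\sigma_*^2$. Let $m$ be the largest integer with $m!\le n$. Then $m\sim\log n/\log\log n$ and $\log m\sim\log\log n$. Put
$$d_j=\tbinom{j+d-1}{d-1},\quad D_j=\tbinom{j+d}{d},\quad D=D_m,\quad J=20m,\quad m_\pm=m\pm\lfloor\Lambda m/\log m\rfloor .$$
All bounds hold for large $n$, and the constants $c,C$ do not depend on $n$ or $\theta$.

The symbol $\delta$ denotes any quantity at most $C_1^me^{-c_1\Lambda m}$, where $C_1,c_1>0$ do not depend on $\Lambda$. In particular $n^{-1}\le\delta$. The exponential factors that multiply $\delta$ below never depend on $\Lambda$, so they are absorbed. We fix the constant $\Lambda$ so large that each of the finitely many $\delta$ below is at most $e^{-m}$.

**The RKHS.** Use coordinates $z=A^{1/2}x$. The RKHS $\mathcal H$ of $\mathrm k_A$, with norm $\|\cdot\|$, has the orthonormal basis $e_\alpha=e^{-|z|^2/2}z^\alpha/\sqrt{\alpha!}$. Let $P_j$ keep the terms with $|\alpha|\le j$, and put $P_\pm=P_{m_\pm}$. Through Taylor series, $P_j$ is defined on every entire function.

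Multiplication by $z_i$ sends $e_\alpha$ to $\sqrt{\alpha_i+1}\,e_{\alpha+\mathbf 1_i}$. Writing $z_i^*$ for its adjoint, we have
$$\partial_i=z_i^*-z_i,\qquad \mathsf N:=\sum_iz_iz_i^*=z\cdot\nabla+|z|^2,\qquad\sum_iz_i^*z_i=\mathsf N+d .$$
Thus $\mathsf Ne_\alpha=|\alpha|e_\alpha$, $\partial_i^*=-\partial_i$, and $\sum_i\|\partial_i\phi\|^2\le\langle\phi,(4\mathsf N+2d)\phi\rangle$. Let $\Gamma(\phi)$ be the matrix with entries $\langle\partial_i\phi,\partial_j\phi\rangle$.

**The data.** Let $S\phi\in\mathbb R^n$ list the values of $\phi$ at the inputs, and put $|\phi|_n=|S\phi|$. With $\tau=a/\sigma^2$, define
$$\mathbf K=SS^*,\quad\mathcal M=S^*S,\quad\Omega=(\mathbf K+\tau^{-1}I)^{-1},\quad G=S^*\Omega S=\frac{\tau\mathcal M}{1+\tau\mathcal M}.$$
We also use these objects for other $\tau$ with $|\log\tau|\le m$. Put $q_\tau(\phi)=(S\phi)^\top\Omega S\phi$. For $\phi\in\mathcal H$,
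$$q_\tau(\phi)=\langle\phi,G\phi\rangle=\min_{\psi\in\mathcal H}\big\{\|\psi\|^2+\tau|\phi-\psi|_n^2\big\},\tag{1}$$
and the minimizer is $G\phi$.

The posterior mean is $\hat f=h+\nu$, where $h=S^*\Omega Sf$ and $\nu=S^*\Omega\varepsilon$. Its squared bias is measured by
$$\beta=\tau|f-h|_n^2=q_\tau(f)-\|h\|^2=\partial q_\tau(f)/\partial\log\tau .$$

If $A$ moves in the direction $A^{1/2}VA^{1/2}$, with $V$ symmetric, differentiating the kernel gives
$$\dot{\mathbf K}=\tfrac12S\Big(\sum_{ij}V_{ij}\partial_i\partial_j^*-\operatorname{tr}V\Big)S^*.\tag{2}$$

**Components.** In the coordinates $z$, component $r$ has matrix $B=A^{-1/2}A_rA^{-1/2}$. When treating a single component we normalize its variance to one and rotate so that $B=\mathrm{diag}(\rho_i)$. Rotations preserve $P_j$. Put
$$b_i=2\rho_i-1,\quad b=\max(1,b_1,\dots,b_d),\quad T_j=\mathbb E\|P_jf\|^2,\quad U_{ji}=\mathbb E\|P_j\partial_if\|^2,\quad T=T_{m_+}.$$
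For a constant $\kappa$, call the component **$\kappa$-covered** if $\max_i\rho_i\le1+\kappa\log m/m$. In statements about covered components, constants may depend on $\kappa$. Expectations are always taken at fixed $\theta$.

### A.2 Statements

**Lemma 1 (sampling).** Let $\phi\in\mathcal H$.

(a) $\big||\phi|_n-\sqrt n\|\phi\|_{L^2(\mu)}\big|\le n^{-\epsilon_0/2}|\phi|_n+n^{-7}\|\phi\|$, and $|\mathsf N\phi|_n+|\partial_i\phi|_n\le m^C|\phi|_n+n^{-7}\|\phi\|$.

(b) $\|\mathsf N(1-P_J)S^*\|\le n^{-8}$, $\ \|\mathsf N(1-P_+)S^*\|_{HS}\le\delta$, and $\|P_-\phi\|\le\delta(\|\phi\|+|\phi|_n)$.

(c) Let $0\le g\le1$. If $g(s)\le e^ms$, then $\|\mathsf N(1-P_+)g(\mathcal M)\|\le\delta$. If $g(s)\le e^m/s$, then $\|P_-g(\mathcal M)\|\le\delta$.

(d) Put $\zeta=P_Jf\in\mathcal H$. There is a random variable $\Xi$, not depending on $A$, with $\mathbb E\Xi^2\le C$ and $\|\zeta\|\le\Xi C^m$. On the domain, $f-\zeta$ and its gradient are at most $\Xi n^{-9}$.

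By (d), replacing $f$ by $\zeta$ changes each quadratic quantity below by at most $\Xi^2\delta$. We do so without comment. By (c), for $|\log\tau|\le m$,
$$\|P_-\phi\|^2-\delta\|\phi\|^2\le\|G\phi\|^2\le q_\tau(\phi)\le\|P_+\phi\|^2+\delta\|\phi\|^2.\tag{3}$$

**Lemma 2 (Hermite sums).** For a single component and $j\ge1$, we have $b^j/(2\sqrt j)\le T_j\le D_jb^j$. If the component is $\kappa$-covered, then:

(a) $T\le CT_{m_-}$ and $\sum_i|1-\rho_i|U_{m_+,i}\le CT\log m$;

(b) $U_{m_-,i}\ge cTm/\log m$ whenever $\rho_i\ge1$;

(c) the covariance operator of $P_+f$ has norm at most $Cm^{-1/4}T$.

The next lemma is the key step. It shows that the bias is of smaller order than $T$, even slightly outside the covered region $B\preceq I$. Its second bound acts as complementary slackness for the Löwner problem.

**Lemma 3 (bias and slackness).** For a single $\kappa$-covered component and $\theta\in\Theta$,
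$$\mathbb E\beta\le\frac{CT}{\sqrt m},\qquad\sum_i|1-\rho_i|\,\mathbb E\|\partial_ih\|^2\le C\sqrt m\,T,\qquad T\le2D+\frac{C\log m}{m}\,\mathbb E\operatorname{tr}\Gamma(h).$$

**Lemma 4 (effective dimension).** There is a number $D^\circ\sim D$, independent of $\tau$ and $A$, such that, uniformly in $A$ and in bounded $\log\tau$,
$$\operatorname{tr}G=D^\circ+\frac{D}{\log m}\big(\log\det A+o(1)\big),\qquad\operatorname{tr}(\partial_j^*G\partial_i)=\frac{2mD}{d+1}\big(\mathbb I_{i=j}+o(1)\big).$$

**Lemma 5 (uniformity).** Consider the whole device. Let $\bar b$ be the largest $b$ and $\bar T$ the sum of the $T$ over its components. Fix $\kappa$. With probability tending to one, the following hold uniformly over $\theta\in\Theta$.

(a) $|\nu|_n^2=\sigma_*^2\operatorname{tr}G+o(D/\log m)$, $\ \|\nu\|^2=o(D)$, and $\|\partial_i\nu\|^2=o(mD)$.

(b) $\|h\|^2\ge m^{-C}\bar b^{\,m_-}$, where $C$ does not depend on $\kappa$.

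(c) If all components are $\kappa$-covered, then $\beta\le m^{-1/12}\bar T$, $\ \|h\|^2\le C\bar T$, and $\|\Gamma(h)-\mathbb E\Gamma(h)\|\le m^{11/12}\bar T$.

## B Proof of Theorems

By Assumption 3, the values of $m$ and $D$ agree across devices up to a factor $1+o(1)$.

### B.1 Proof of Theorem 1

**Step 1: the posterior means have small norm.** We show that, with probability tending to one, all admissible points satisfy
$$\sum_kp_k\|\hat f_k\|^2\le C(\log N)^{d+1}.\tag{4}$$
Direct differentiation gives $2a\,\partial_aL_k=\operatorname{tr}G_k-\|\hat f_k\|^2/a$. If $\hat a<a_+$, then $\partial_aL\ge0$, and (4) follows from Lemma 4.

For the other case, let $\mathbf K_+$ be a device's Gram matrix at $A=\lambda_+I$. Since $\gamma_A\le C\gamma_{\lambda_+I}$, there is $C_0$ with $2\tau\mathbf K\preceq C_0\mathbf K_+$ throughout $\Theta$. Put
$$\Phi_k(\theta)=y^\top\big[(I+\tau\mathbf K)^{-1}-(I+C_0\mathbf K_+)^{-1}\big]y .$$
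Up to terms depending only on $\sigma^2$ and the data, $2L_k=\sigma^{-2}\Phi_k+\log\det(I+\tau\mathbf K)$. The log-determinant lies between $0$ and $C\log n\operatorname{tr}G\le CD\log n$. Also,
$$\Phi_k\ge y^\top\big[(I+\tau\mathbf K)^{-1}-(I+2\tau\mathbf K)^{-1}\big]y\ge\|\hat f_k\|^2/(2\tau).$$

At $A=\lambda_+I$, the form $\Phi_k$ is largest at the smallest $\tau$. Its mean there is at most $CD$, because $\mathrm{Cov}(y)\preceq C(I+\mathbf K_+)$. By Markov's inequality, with probability tending to one, for all $\theta\in\Theta$ and $a'\in[a_-,a_+]$,
$$L(\theta)-L(a',\sigma^2,\lambda_+I)\ge c\sum_kp_k\|\hat f_k\|^2-CD\log N .\tag{5}$$
Since $D\log N=o((\log N)^{d+1})$, this proves (4).

**Step 2: all components are covered.** By (4) and Lemma 5(a,b), $\bar b^{\,m_-}\le m^C$ on every device. Hence there is a constant $\kappa$ such that all components are $\kappa$-covered at all admissible points. We use Lemma 5(c) with this $\kappa$.

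**Step 3: the stationarity condition.** Fix an admissible point $(a,\sigma^2,A)$. Put $\bar\Gamma_k=\mathbb E\Gamma(h_k)$ and $Z=\sum_kp_k\operatorname{tr}\bar\Gamma_k$. By independence, $\bar\Gamma_k=\sum_ra_{kr}\bar\Gamma_{kr}$ is a sum over components. Lemma 3 gives
$$\bar T_k\le C\big(D+Z\log m/m\big).\tag{6}$$
By Lemma 5 and Cauchy–Schwarz,
$$\Gamma(\hat f_k)=\bar\Gamma_k+o(mD+Z),\qquad\|\hat f_k\|^2=o(mD+Z).$$

Take $\eta\ge0$ such that $A'=(1+\eta)A_L\preceq\lambda_+I$. The curve $((1-t)A^{-1}+tA'^{-1})^{-1}$, $0\le t\le1$, stays in the parameter set. Its initial direction is $A^{1/2}VA^{1/2}$, with $V=I-A^{1/2}A'^{-1}A^{1/2}$. Stationarity, (2) and Lemma 4 give
$$0\le4\dot L=\frac{2mD}{d+1}\big(\operatorname{tr}V+o(1)\big)-\frac1a\sum_kp_k\Big[\operatorname{tr}\big(V\Gamma(\hat f_k)\big)-\|\hat f_k\|^2\operatorname{tr}V\Big].$$

For each component, $A_L\succeq A_{kr}$ implies $V\succeq I-B^{-1}/(1+\eta)$. By Lemma 3, $|\operatorname{tr}((I-B^{-1})\bar\Gamma_{kr})|\le C\sqrt m\,\bar T_k$. Therefore
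$$\operatorname{tr}(V\bar\Gamma_{kr})\ge\frac{\eta}{1+\eta}\operatorname{tr}\bar\Gamma_{kr}-C\sqrt m\,\bar T_k .$$
Combining these bounds,
$$\frac{\eta}{1+\eta}Z\le\frac{2amD}{d+1}\operatorname{tr}V+o(mD+Z).\tag{7}$$

**Step 4: the limit.** Assumption 1 allows a fixed $\eta>0$ in (7), which gives $Z=O(mD)$. By (6),
$$\bar T_k=O(D\log m).\tag{8}$$
Now take $\eta=0$. Then (7) gives $\operatorname{tr}(AA_L^{-1})\le d+o(1)$. By the AM–GM inequality, $\det A\le(1+o(1))\det A_L$. By Step 2, $(1+o(1))A\succeq A_{kr}$ for all $k,r$. Compactness and the uniqueness of $A_L$ force $A\to A_L$. All bounds were uniform over admissible points. ∎

### B.2 Proof of Theorem 2

Consider any $\theta$ at which all components of the device are $\kappa$-covered and $\bar T\le D\log^2m$. By Lemma 5, $|f-h|_n^2\le Dm^{-1/13}$ and $|\nu|_n^2=O(D)$. Hence
$$|\hat f-f|_n^2=|\nu|_n^2+o(D/\log m).$$
Lemmas 1(a), 4 and 5(a) now give, with probability tending to one and uniformly over such $\theta$,
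$$n\,\mathrm{Err}(\theta)=\sigma_*^2\Big[D^\circ+\frac D{\log m}\big(\log\det A+o(1)\big)\Big].\tag{9}$$

The oracle subtracts the known components and performs GP regression with the true prior of $f_r$. Its expected squared error summed over the inputs is $\sigma_*^2\operatorname{tr}G$, evaluated at $\tau=a_r/\sigma_*^2$ and $A=A_r$. By Lemmas 1(a) and 4, $nR_r$ equals the right side of (9) with $A_r$ in place of $A$.

By Step 2 and (8), formula (9) applies at every admissible point. Divide the two expansions and use Theorem 1 and $D^\circ\sim m^d/d!$. ∎

### B.3 Proof of Theorem 3

In case (1), every component has $b=1$. Thus $\bar T=O(D)$ by Lemma 2, and (9) applies.

In case (2), first take a single component that attains $\rho$, so that $b=2\rho-1$. By (3) and Lemma 2, $Q:=\mathbb Eq_\tau(f)=b^{m+o(m)}$. Let $v_\omega\in\mathbb C^n$ list the values of $e^{\mathrm i\omega\cdot z}$ at the inputs, and put $\ell(\omega)=v_\omega^*\Omega v_\omega\ge0$. Then
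$$\int\ell\,d\gamma_I=\operatorname{tr}G\le2D,\qquad\int\ell\,d\gamma_B=Q,\qquad\int|\omega|^2\ell\,d\gamma_B=\sum_i\mathbb Eq_\tau(\partial_if).$$

On the ball $|\omega|^2\le4m(1+2c)$, we have $d\gamma_B/d\gamma_I\le C\exp\{2m(1+2c)(1-1/\rho)\}$. Comparing derivatives shows that $\log(2\rho-1)>2(1-1/\rho)$ for $\rho>1$. So, for small $c$, this ball contributes $o(Q)$ to $Q$. It follows that
$$\sum_i\mathbb Eq_\tau(\partial_if)\ge4m(1+c)Q .$$

In the other direction, use $\psi=\partial_iG\zeta$ in (1). By Lemma 1(a,c),
$$\sum_i\mathbb Eq_\tau(\partial_if)\le(4m_++2d)Q+m^C\,\mathbb E\beta+\delta .$$
Hence $m^{-C}Q\le\mathbb E\beta\le Q$.

The means of $\beta$ add over components, so $\mathbb E\beta=b^{m+o(m)}$ for the whole device. By (17) below, $\beta=b^{m+o_P(m)}$. Since $|\nu|_n^2=O_P(D)$ and $nR_r\asymp D$, Lemma 1(a) completes the proof. ∎

### B.4 Proof of Theorem 4

Apply (5) at a global minimizer. The starting point $\theta_0$ then satisfies $L(\theta_0)\le\min L+CD\log N$.

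Now fix the data and $E$, on which the constants in the rest of this proof may depend. The $L_k$ are smooth near $\Theta$, so one round has the form
$$\theta_{c+1}=\mathrm{proj}_\Theta(\theta_c-E\eta_cg_c),\qquad g_c=\nabla L(\theta_c)+O(\eta_c).$$
With $u_c=\theta_{c+1}-\theta_c$, the projection inequality reads
$$\langle g_c,\theta-\theta_{c+1}\rangle\ge-\langle u_c,\theta-\theta_{c+1}\rangle/(E\eta_c)\quad\text{for all }\theta\in\Theta.\tag{10}$$
Taking $\theta=\theta_c$ gives, for small $\eta_0$,
$$L(\theta_{c+1})\le L(\theta_c)-\|u_c\|^2/(2E\eta_c)+O(\eta_c^3).$$
Thus $L(\theta_c)\le L(\theta_0)+1$ and $\sum_c\|u_c\|^2/\eta_c<\infty$. The first bound gives condition 2 of admissibility.

Suppose that a limit point is not stationary. By (10), there is a ball around it in which $\|u_c\|/\eta_c$ is bounded below for large $c$. The sums of $\|u_c\|$ and of $\eta_c$ over the rounds spent in this ball are therefore finite. Since the iterates return arbitrarily close to the center, the first sum forces them to stay in the ball eventually. The second then contradicts $\sum_c\eta_c=\infty$. ∎

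## C Proof of Lemmas

### C.1 Proof of Lemma 1

On the domain, $\sum_{|\alpha|=j}(e_\alpha^2+|\nabla e_\alpha|^2)\le C^{j+1}/j!$. Since $J!\ge(m!)^{20}=n^{20-o(1)}$, the function $(1-P_J)\phi$ and its gradient are at most $n^{-9}\|\phi\|$ there. The first bound of (b) follows in the same way.

(a) A polynomial $p$ of degree at most $J$ on the cube satisfies the Markov and Nikolskii inequalities $\|\nabla p\|_\infty\le CJ^2\|p\|_\infty$ and $\|p\|_\infty\le CJ^d\|p\|_{L^2}$. The factor $e^{-|z|^2/2}$ is bounded above and below and has bounded gradient. So, for $\phi=P_J\phi$, the Lipschitz constant of $\phi^2$ is at most $m^C\|\phi\|^2_{L^2(\mu)}$. For such $\phi$, Assumption 2 gives
$$|\phi|_n^2=\big(1+O(m^Cn^{-\epsilon_0})\big)\,n\|\phi\|_{L^2(\mu)}^2,\qquad\|\phi\|_\infty+\|\nabla\phi\|_\infty\le m^Cn^{-1/2}|\phi|_n.\tag{11}$$
Adding back $(1-P_J)\phi$ proves (a).

(b) Since $n\le(m+1)!$,
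$$\|\mathsf N(1-P_+)S^*\|_{HS}^2\le\sum_{j>m_+}\frac{nj^2C^j}{j!}\le C^m(C/m)^{m_+-m}\le\delta .$$
Next, (11) and the bound $\|(1-P_m)\phi\|_\infty\le C^m\|\phi\|/\sqrt{m!}$ give
$$\|P_m\phi\|_\infty\le C^m(\|\phi\|+|\phi|_n)/\sqrt{m!}.$$
The coefficients of a polynomial of degree $m$ are at most $C^m$ times its supremum on a fixed neighborhood of the origin. Hence $\|P_-\phi\|\le C^m\sqrt{m_-!/m!}\,(\|\phi\|+|\phi|_n)$, which is the last claim.

(c) In the first case, $g(\mathcal M)=S^*U$ with $\|U\|\le\sup_sg(s)/\sqrt s\le e^{m/2}$. In the second, $|g(\mathcal M)\phi|_n\le e^{m/2}\|\phi\|$. Now apply (b).

(d) Expand each component in its own orthonormal basis, with standard normal coefficients $\xi_{r\alpha}$. Put $\Xi^2=\sum_{r,\alpha}2^{-|\alpha|}\xi_{r\alpha}^2$. Cauchy–Schwarz gives $|f(z)|\le C\Xi e^{C|z|^2}$ on $\mathbb C^d$. Cauchy's estimate on the polydisc of radius $\sqrt j$ then gives $\|(P_j-P_{j-1})f\|\le\Xi C^{j+1}$. Summing as at the start of this proof gives (d). ∎

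### C.2 Proof of Lemma 2

Let $H_\alpha$ be the Hermite polynomials that are orthonormal for $\gamma_I$. Their generating function says that $e^{\mathrm i\omega\cdot z}=\sum_\alpha\mathrm i^{|\alpha|}H_\alpha(\omega)e_\alpha(z)$. Therefore
$$T_j=\int\sum_{|\alpha|\le j}H_\alpha^2\,d\gamma_B,\qquad U_{ji}=\int\omega_i^2\sum_{|\alpha|\le j}H_\alpha^2\,d\gamma_B .$$
Mehler's formula is $\sum_\alpha w^{|\alpha|}H_\alpha(\omega)^2=(1-w^2)^{-d/2}e^{|\omega|^2w/(1+w)}$. Put $r_j=T_j-T_{j-1}$, with $r_0=1$, and $c_l=\frac12\sum_i(1+b_i^l)$. Integrating for small $w$ gives
$$\sum_jr_jw^j=\prod_i\big[(1-w)(1-b_iw)\big]^{-1/2}=\exp\sum_{l\ge1}\frac{c_lw^l}l,\qquad\sum_jT_jw^j=\exp\sum_{l\ge1}\frac{(1+c_l)w^l}l .$$
Inserting $\omega_i^2$ multiplies these series by $\rho_i(1+w)/(1-b_iw)$. Hence
$$U_{ji}=\rho_iT_j+2\rho_i^2\sum_{l=1}^jb_i^{l-1}T_{j-l}.\tag{12}$$

Since $b_i>-1$, we have $0\le c_l\le db^l$ and $1+c_l\ge b^l/2$. Comparing coefficients with $(1-bw)^{-d}$ and $(1-bw)^{-1/2}$ gives the first claim.

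Now let the component be covered. Take $m/2\le j\le2m$ and put $l_0=\lfloor m/\log m\rfloor$, so that $b^{l_0}\le C$.

(a) Differentiating the second series gives
$$2jT_j\ge\sum_{l=1}^jb^lT_{j-l}=\sum_{s=1}^jr_{j-s}\sum_{l=1}^sb^l\ge cl_0\sum_{s=l_0}^jb^sr_{j-s}.\tag{13}$$
Differentiating the first gives $jr_j\le d\sum_{s=1}^jb^sr_{j-s}$. The terms with $s<l_0$ contribute at most $CT_j$, so (13) yields $r_j\le CT_j\log m/m$. Consequently $T_j\ge cT$ for all $j\ge m_--l_0$.

If $\rho_i<1$, then (12) gives $U_{ji}\le CT_j/(1-|b_i|)\le CT_j/(1-\rho_i)$. If $\rho_i\ge1$, then (12) and (13) give $U_{ji}\le CmT_j$, while $\rho_i-1\le\kappa\log m/m$. This proves (a).

(b) Keep only the terms $l\le l_0$ in (12).

(c) The norm in question is at most the supremum of $\int|p|^2d\gamma_B$ over complex polynomials $p$ of degree at most $j=m_+$ with $\int|p|^2d\gamma_I=1$. The Hermite recurrence gives $\int|\omega|^2|p|^2d\gamma_I\le4j+2d$. By induction,
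$$\int|\omega|^{2l}|p|^2d\gamma_I\le\prod_{s=0}^{l-1}\big(4(j+s)+2d\big).$$
We have $d\gamma_B/d\gamma_I\le Ce^{t|\omega|^2/2}$ with $t=(b-1)/(b+1)$. Summing the exponential series bounds the norm by $C(1-2t)^{-j-d/2}\le Cb^j$.

It remains to show that $T\ge cm^{1/4}b^j$. If $b>1$, the series of the $T_j$ dominates $(1-w)^{-3/2}(1-bw)^{-1/2}$ coefficientwise. This gives $T\ge cl_0^{3/2}b^j/\sqrt m$, which suffices. If $b=1$, it dominates $(1-w)^{-1}(1-w^2)^{-1/4}$, whose coefficients are of order $j^{1/4}$. ∎

### C.3 Proof of Lemma 3

We show that little of the energy of $\zeta$ lies where $\mathcal M$ is close to one. In Steps 1–3, let $\tau=m^{-t}$ with $|t|\le\sqrt m$. By Lemma 2, $\mathbb E\|\zeta\|^2\le m^C$. Also $T\ge1$.

**Step 1: localization.** Put $Y=\mathsf N-m$, and let $X$ be $Y$ or $\partial_i$. For functions $0\le g_1,g_2\le1$, Lemma 1(a) gives
$$\|g_1(\mathcal M)Xg_2(\mathcal M)\|\le\sup_s\frac{g_1(s)}{\sqrt s}\,\Big(m^C\sup_s\sqrt s\,g_2(s)+n^{-7}\Big).$$
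Suppose that $g_1(s)\le\tau s$ and $g_2(s)\le\sqrt m/(\tau s)$. The two suprema are then at most $\sqrt\tau$ and $\sqrt{m/\tau}$. Each bound improves by a factor $m^{-R/2}$ if $s$ is restricted to lie outside $[m^{t-R},m^{t+R}]$. Let $\Pi$ be the spectral projection of $\mathcal M$ on this interval. Then
$$\|g_1Xg_2-\Pi g_1Xg_2\Pi\|\le m^{C-R/2}+\delta ,\tag{14}$$
where $C$ does not depend on $R$. Fix an integer $R$ so large that the right side is at most $1/\mathbb E\|\zeta\|^2$.

By Lemma 1(c), the range of $\Pi$ lies in the degrees between $m_-$ and $m_+$, up to errors $\delta$. Hence
$$\|Y\Pi\|\le Cm/\log m,\qquad\|\partial_i\Pi\|\le C\sqrt m.\tag{15}$$

**Step 2: multiplication by $z$.** Put $v=z-z'$. Since $\mathsf N=z\cdot\nabla+|z|^2$,
$$\tfrac12\mathbb E\big[f(z)\,\mathsf Nf(z')+\mathsf Nf(z)\,f(z')\big]-z\cdot z'\,\mathrm k_B=\tfrac12\sum_i(1-\rho_i)v_i^2\,\mathrm k_B .$$
The covariance of $\partial_if$ is $(\rho_i-\rho_i^2v_i^2)\mathrm k_B$. Summing against the symmetric matrix $\Omega$ gives
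$$\mathbb E\langle G\zeta,\mathsf N\zeta\rangle-\sum_i\mathbb Eq_\tau(z_i\zeta)=\sum_i\frac{1-\rho_i}{2}\Big[\frac{\mathbb Eq_\tau(f)}{\rho_i}-\frac{\mathbb Eq_\tau(\partial_if)}{\rho_i^2}\Big]+O(\delta).$$
By (3) and Lemma 2(a), the right side is $O(T\log m)$.

Let $G'$ be $G$ at $\tau'=\tau/\sqrt m$. Use $\psi=z_iG'\zeta$ in (1). Since $|z|$ is bounded on the domain,
$$\sum_iq_\tau(z_i\zeta)\le\langle G'\zeta,(\mathsf N+d)G'\zeta\rangle+C\sqrt m\,q_{\tau'}(\zeta).$$
Together, these give $\mathbb E[\langle G\zeta,\mathsf N\zeta\rangle-\langle G'\zeta,\mathsf NG'\zeta\rangle]\le C\sqrt m\,T$.

**Step 3: a contraction.** The last bracket equals
$$m\langle\zeta,(G-G'^2)\zeta\rangle+\langle\zeta,GY(1-G')\zeta\rangle+\langle\zeta,G'Y(G-G')\zeta\rangle .$$
Let $W(t)=\mathbb E\|\mathbb I_{[m^t,\,m^{t+1/4}]}(\mathcal M)\zeta\|^2$. The operator $G-G'^2$ is nonnegative, and it is at least $1/3$ on this spectral interval. So the first term has mean at least $mW(t)/3$.

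Step 1 applies to the other two terms. By (14) and (15), their means are $O(1+\frac m{\log m}\mathbb E\|\Pi\zeta\|^2)$. Also $\mathbb E\|\Pi\zeta\|^2\le8R\sup_{|t'-t|\le R}W(t')$. For large $m$ we obtain
$$W(t)\le\frac{CT}{\sqrt m}+\frac12\sup_{|t'-t|\le R}W(t').$$
By (3), $W\le3T$. Iterating $\lceil\log_2m\rceil$ times gives $W(t)\le CT/\sqrt m$ for $|t|\le\sqrt m/2$.

**Step 4: the three bounds.** For $\theta\in\Theta$, we now have $\mathbb E\|\Pi\zeta\|^2\le CT/\sqrt m$. Up to $\Xi^2\delta$, $\beta=\langle\zeta,G(1-G)\zeta\rangle$. Since $G(1-G)\preceq\Pi+m^{-R}$, the first bound follows.

Next,
$$\partial_iG-G\partial_i=(1-G)\partial_iG-G\partial_i(1-G).$$
The two terms, with their signs, are adjoint to each other. By (14) and (15),
$$\mathbb E\|\partial_iG\zeta-G\partial_i\zeta\|^2\le C\sqrt m\,T .$$
By (3), $U_{m_-,i}-\delta\le\mathbb E\|G\partial_i\zeta\|^2\le U_{m_+,i}+\delta$. Lemma 2(a) now gives the second bound.

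If some $\rho_i\ge1$, Lemma 2(b) gives $\mathbb E\|\partial_ih\|^2\ge cTm/\log m$. Otherwise $b=1$ and $T\le D_{m_+}\le2D$. This proves the third bound. ∎

### C.4 Proof of Lemma 4

**The second formula.** By Lemma 1(b), replacing $G$ by $P_+GP_+$ changes the trace by at most $\delta$. By Lemma 1(c), $P_+GP_+-P_-$ has trace norm at most $D_{m_+}-D_{m_-}+\delta=O(D/\log m)$. Since $\|\partial_iP_+\|\le C\sqrt m$, the trace equals
$$\mathbb I_{i=j}\sum_{|\alpha|\le m_-}(2\alpha_i+1)+O(mD/\log m).$$
The mean of $\alpha_i$ in this sum is $m_-/(d+1)$, which proves the formula.

**The first formula.** The function $F(u)=\log\det(1+e^u\mathcal M)$ is convex, and $F'(\log\tau)=\operatorname{tr}G$. Order the multi-indices by degree and then lexicographically. Gram–Schmidt gives $F(u)=\sum_\alpha\log c_\alpha(u)$, where
$$c_\alpha(u)=\min\big\{\|\phi\|^2+e^u|\phi|_n^2:\ \phi\in e_\alpha+\mathrm{span}(e_{\alpha'}:\alpha'<\alpha)\big\}.$$
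Let $\Psi_j(u)$ be the average of $\log c_\alpha(u)$ over $|\alpha|=j$. It is nondecreasing and 1-Lipschitz. We take $|u|\le m$ and treat three ranges of $j$.

*High degrees.* Since $1\le c_\alpha(u)\le1+e^u|e_\alpha|_n^2$, Lemma 1(b) gives $\sum_{j>m_+}d_j\Psi_j(u)\le\delta$. The same inequality gives $0\le\log c_\alpha\le Cm$ for $m_-\le|\alpha|\le2m$ and all arguments at most $m$.

*Low degrees.* On the range of $P_-$ we have $\|\phi\|\le\delta|\phi|_n$. So for $j\le m_-$,
$$\Psi_j(u)=u+\chi_j(A)+O(\delta),$$
where $\chi_j(A)$ averages the logarithms of the minima of $|\phi|_n^2$ alone.

Removing the factor $e^{-|z|^2/2}$ changes $\chi_j$ by $O(1)$. After its removal, $d_j\chi_j$ is the log Gram determinant of the monomials $z^\alpha/\sqrt{\alpha!}$ of degree $j$, modulo polynomials of lower degree. The substitution $z=A^{1/2}x$ acts on homogeneous polynomials of degree $j$ with determinant $(\det A)^{jd_j/(2d)}$. Therefore
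$$\chi_{m_-}(A)=\chi^\circ+\frac{m_-}d\log\det A+O(1),$$
where $\chi^\circ=O(m)$ does not depend on $A$.

*Middle degrees.* Put $s_0=2(m_+-m_-)$. We claim that, for $1\le s\le s_0$,
$$\Psi_{m_-+s}(u)=\Psi_{m_-}(u-s\log m)+O\Big(\frac{m\log\log m}{\log m}\Big).\tag{16}$$
Let $|\alpha|=m_-$, $\alpha^+=\alpha+s\mathbf 1_1$, and $\pi_\alpha=(\alpha_1+s)!/\alpha_1!\ge(s/e)^s$. If $\phi$ is feasible for $c_\alpha$, then $z_1^s\phi/\sqrt{\pi_\alpha}$ is feasible for $c_{\alpha^+}$. We have $\|z_1^s\phi\|^2\le(2m)^s\|\phi\|^2$ and $|z_1^s\phi|_n\le C^s|\phi|_n$. Thus
$$c_{\alpha^+}(u)\le(Cm/s)^s\,c_\alpha(u-s\log m).$$

Conversely, if $\phi$ is feasible for $c_{\alpha^+}$, then $(z_1^*)^s\phi/\sqrt{\pi_\alpha}$ is feasible for $c_\alpha$, and $\|(z_1^*)^s\phi\|^2\le(2m)^s\|\phi\|^2$. The operator $z_1^*$ differentiates the polynomial part of $\phi$.

Bernstein's ellipse inequality, applied in each coordinate, bounds a polynomial $p$ of degree at most $2m$ by $e^{Cm\sqrt r}\|p\|_\infty$ within complex distance $r\le1$ of the cube. Cauchy's estimate with $r=(s/m)^2$ bounds its $s$-th directional derivatives by $(Cm^2/s)^s\|p\|_\infty$. By (11), $|(z_1^*)^s\phi|_n\le m^C(Cm^2/s)^s|\phi|_n$. Thus
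$$c_\alpha(u-s\log m)\le m^C(Cm/s)^{3s}\,c_{\alpha^+}(u).$$
The indices $\alpha^+$ make up all but a fraction $O(s/m)$ of their degree. Taking logarithms and averaging proves (16).

*Summation.* Put $t=\lfloor m/(\log m)^{3/2}\rfloor$ and $v=t\log m$, and let $|u|\le2v$. Then
$$F(u+v)-F(u)=vD_{m_-}+\sum_{s=1}^{s_0}d_{m_-+s}\big[\Psi_{m_-+s}(u+v)-\Psi_{m_-+s}(u)\big]+O(\delta).$$
Each bracket lies in $[0,v]$. Also $d_{m_-+s}=d_m(1+O(1/\log m))$ and $s_0d_m=O(D/\log m)$. We may therefore replace $d_{m_-+s}$ by $d_m$ and apply (16), with total error $o(vD/\log m)$. The sum then telescopes to
$$d_m\sum_{s=1-t}^{0}\Psi_{m_-}(u-s\log m)-d_m\sum_{s=s_0-t+1}^{s_0}\Psi_{m_-}(u-s\log m).$$

Each term of the first sum is $\chi_{m_-}(A)+o(m)$. Each term of the second is $o(m)$, by (16) and because $m_-+s>m_+$. Since $md_m/d\sim D$, we obtain
$$\frac{F(u+v)-F(u)}v=D_{m_-}+\frac{d_m\chi^\circ}{\log m}+\frac D{\log m}\big(\log\det A+o(1)\big).$$
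Let $D^\circ$ be the sum of the first two terms. By convexity, $F'(\log\tau)$ lies between the quotients at $u=\log\tau-v$ and $u=\log\tau$. ∎

### C.5 Proof of Lemma 5

We use two standard facts. A nonzero positive semidefinite quadratic form $\mathsf Q$ in a centered Gaussian vector satisfies
$$\mathbb P(\mathsf Q\le\eta\,\mathbb E\mathsf Q)\le\sqrt{e\eta},\qquad\mathbb P(\mathsf Q\ge\mathbb E\mathsf Q/\eta)\le\eta .\tag{17}$$
These follow from the Chernoff and Markov inequalities. Also, if $v\sim\mathcal N(0,\Sigma)$ and $\|X\|\le1$, the Hanson–Wright inequality gives, with probability at least $1-2e^{-x}$,
$$|v^\top Xv-\mathbb Ev^\top Xv|\le C\big(\sqrt{x\|\Sigma\|\operatorname{tr}\Sigma}+x\|\Sigma\|\big).\tag{18}$$

**Continuity in the parameters.** For $j=1,2$, the $j$-th derivatives in $A$ of the density of $\gamma_A$ are at most $C(1+|\omega|^2)^j$ times that density. Splitting the spectral integral at $|\omega|^2=C\log n$ gives
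$$\pm\partial_A^j\mathbf K\preceq C(\log n)^j(\mathbf K+n^{-8}I).\tag{19}$$
View $q=q_\tau(f)$ as a function of $(\log\tau,A)$, with $|\log\tau|\le m$. By (19), its $j$-th derivatives are quadratic forms in $\Omega^{1/2}Sf$ whose matrices have norm at most $C(\log n)^j$. For $\beta=\partial q/\partial\log\tau$, this norm is at most one.

Over a distance $m^{-3}$, therefore, $q$ and its first derivatives change by at most $m^{-1/2}q$. The same holds for their means. All nets below have this mesh and at most $m^C$ points.

(a) Let $H_\tau=\mathbf K\Omega$, with $\log\tau$ bounded. By (19) and the operator monotonicity of $s/(1+s)$, its values $H,H'$ at neighboring parameters satisfy $H'\preceq(1+m^{-1})H+Cn^{-8}I$. Apply (18) to $H_\tau^{1/2}\varepsilon$ on a net, with $x=\log^2m$. Uniformly,
$$\varepsilon^\top H_\tau\varepsilon=\sigma_*^2\operatorname{tr}G+o(D/\log m).$$
Since $H_\tau-H_\tau^2\preceq2(H_\tau-H_{\tau/2})$, Lemma 4 gives $\varepsilon^\top(H_\tau-H_\tau^2)\varepsilon=o(D/\log m)$. The claims follow from
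$$|\nu|_n^2=\varepsilon^\top H_\tau^2\varepsilon,\qquad\|\nu\|^2=\tau\varepsilon^\top(H_\tau-H_\tau^2)\varepsilon,\qquad\|\partial_i\nu\|\le C\sqrt m\|\nu\|+Cn^{-8}|\varepsilon| .$$
The last inequality uses Lemma 1(b).

(b) Apply (17) on a net, with $\eta=m^{-C}$. By (3) and Lemma 2, uniformly in $A$ and $|\log\tau|\le m$,
$$m^{-C}\bar b^{\,m_-}\le q_\tau(f)\le m^C\bar b^{\,m_+}.$$
Treating the eigenvalues of $\mathbf K$ above and below $1/\tau$ separately shows that
$$q_{\tau'}(f)\le4\|h\|^2+2(\tau'/\tau)\,q_\tau(f).$$
Take $\tau'=e^{-m}$. Since $\bar b^{\,m_+-m_-}=e^{o(m)}$, the last term is at most half of the left side. This proves (b).

(c) On the set where all components are covered, $\mathbb Eq\asymp\bar T$ by (3) and Lemma 2(a). By Lemmas 1(b) and 2(c), the covariance of $\Omega^{1/2}Sf$ has norm at most $Cm^{-1/4}\bar T$.

Apply (18) on a net of this set, with $x=m^{1/20}$. Uniformly, $q$ and $\beta$ are within $Cm^{-1/10}\bar T$ of their means, and the derivatives of $q$ in $A$ are within $Cm^{-1/10}\bar T\log n$ of theirs. Lemma 3 now bounds $\beta$, and $\|h\|^2=q-\beta$. Finally, (2) gives
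$$\operatorname{tr}(V\Gamma(h))=-2\dot q+\|h\|^2\operatorname{tr}V .$$
Since $\log n\le2m\log m$, the bound on $\Gamma(h)$ follows. ∎
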